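# On the complexity of approximating the Littlestone dimension over a small universe

Claude

*Autonomous unpublished manuscript*

## Abstract

Mossel and Umans showed that the complexity of approximating the VC dimension of a set system given by a circuit changes at the factor 2. In their Arthur–Merlin protocol, Merlin names all his elements before Arthur labels any. We ask whether the threshold survives when the players take turns, so that the Littlestone dimension replaces the VC dimension. For circuits with $N$ inputs and universes of size polynomial in $N$, we prove that the Littlestone dimension is

- PSPACE-hard to approximate to within a factor 2, and even $2+N^{-\delta}$ for every constant $\delta>0$, and
- approximable to within a factor $2+\epsilon$, for $0<\epsilon\le1$, by an alternating machine that makes $O(\epsilon^{-2}\log N)$ alternations and runs in time polynomial in the circuit size and $1/\epsilon$.

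Unless logarithmically many alternations capture PSPACE, a constant factor $g\geq1$ is therefore PSPACE-hard over such universes exactly when $g\le2$. The same threshold governs the number of mistakes achievable by a deterministic online learner with few alternations.

## 1. Introduction

The VC dimension of a collection $\mathcal C$ of subsets of a universe $U$ is the largest number of elements that can be named in advance so that $\mathcal C$ realizes every labeling of them. If each element may depend on the labels of the earlier ones, we obtain the *Littlestone dimension* $L(\mathcal C)$. It equals the optimal mistake bound for learning $\mathcal C$ online [9].

When $\mathcal C$ is given by its incidence matrix, both dimensions can be computed in quasi-polynomial time. For the Littlestone dimension, hardness in that model is due to Frances and Litman [6], and hardness of approximation to Manurangsi and Rubinstein [12] and Manurangsi [11].

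When $\mathcal C$ is given by a circuit, Schaefer proved that computing the VC dimension is $\Sigma_3^p$-complete [14] and computing the Littlestone dimension is PSPACE-complete [15]. Mossel and Umans [13] showed that the VC dimension remains $\Sigma_3^p$-hard to approximate within $2-\epsilon$, but can be approximated within 2 in AM. In their protocol Merlin names $k$ elements, Arthur labels them at random, and Merlin exhibits a set with those labels.

With the elements and labels interleaved, the same protocol approximates the Littlestone dimension within 2. It now has $k$ rounds, however, and so gives only the trivial upper bound PSPACE. Does anything still happen at the factor 2?

Two bounds follow from [13]. Since $VC(\mathcal C)\le L(\mathcal C)\le VC(\mathcal C)\log(|U|+1)$, a factor $O(\log|U|)$ is achievable in AM. Every constant factor is AM-hard, because the negative instances in the AM-hardness proof of [13] contain few sets. Neither bound singles out any constant.

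We show that the threshold survives when the universe is small. The collection itself may still be exponentially large. For a circuit with $N$ inputs, the Littlestone dimension is:

- PSPACE-hard to approximate within $2+N^{-\delta}$, for every constant $\delta>0$, even when $|U|\le N^6$ (Theorem 4.1), and
- approximable within $2+\epsilon$ with $O(\epsilon^{-2}\log|U|)$ alternations, in time polynomial in the circuit size and $1/\epsilon$ (Theorem 5.1).

Unlike the case of the VC dimension, the factor 2 itself lies on the hard side. The term $N^{-\delta}$ is also essentially the best possible. Over universes of polynomial size, PSPACE-hardness at a factor $2+N^{-o(1)}$ would imply that a subpolynomial number of alternations captures PSPACE.

The upper bound is informative whenever $\log|U|=N^{o(1)}$, and we make no claim of a threshold for larger universes. For constant factors above 2 we do not determine the exact complexity. In particular, we do not know whether the problem over universes of polynomial size lies in the Polynomial Hierarchy.

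The reduction in [13] uses a list-decodable code and approaches 2 from below. Ours, in section 4, uses a covering code: every string is at distance noticeably *less* than half its length from some codeword. A learner who can guess that codeword errs on less than half of the string. Section 3 arranges, by a variant of the interactive proof for PSPACE, that almost all of these codewords can be guessed on a negative instance. The upper bound in section 5 improves a randomized Merlin in all rounds simultaneously, and shows that $O(\epsilon^{-2}\log|U|)$ improvements suffice however many rounds there are. Section 6 draws the consequences for online learning.

## 2. Preliminaries

Logarithms are to base 2.

**Definition 2.1.** A *tree of depth $k$* over $U$ assigns an element $x(b_1\dots b_{t-1})\in U$ to every bit string $b_1\dots b_{t-1}$ with $1\le t\le k$. A path $b\in\{0,1\}^k$ is *realized* by $\mathcal C$ if some $S\in\mathcal C$ satisfies
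$$x(b_1\dots b_{t-1})\in S\iff b_t=1\qquad(1\le t\le k).$$
The tree is *shattered* if every path is realized. The *Littlestone dimension* $L(\mathcal C)$ is the largest depth of a shattered tree.

**Definition 2.2.** Let $C(i,x)$ be a circuit with $i\in\{0,1\}^n$ and $x\in U=\{0,1\}^m$, where $m\ge1$. It has $N=n+m$ inputs and describes the sets $S_i=\{x:C(i,x)=1\}$. We write $L(C)$ for the Littlestone dimension of this collection. Note that $L(C)\le n$.

We study the following promise problem.

> **Littlestone dimension with gap $g$**
>
> **Instance:** A circuit $C(i,x)$ and an integer $k$.
>
> **YES:** $L(C)\ge k$.
>
> **NO:** $L(C)<k/g$.

A *learner* is a deterministic rule that receives elements one at a time, predicts whether each belongs to an unknown target $S\in\mathcal C$, and is then told the answer. Littlestone [9] proved that the least worst-case number of mistakes of a learner is $L(\mathcal C)$. For the lower bound, one walks down a shattered tree and always takes the label opposite to the prediction.

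An alternating machine *computes* a function if it decides the function's graph. In polynomial time, a constant number of alternations gives the Polynomial Hierarchy, and an unrestricted number gives PSPACE [5]. Relative to a suitable oracle, a subpolynomial number does not give PSPACE, by Håstad's lower bound for parity [8].

## 3. A prediction problem

The reduction needs an interactive proof with a strong form of soundness. On a false statement, almost all of Arthur's symbols in *every* accepted transcript must be predictable from what precedes them. The information needed for these predictions must also be short.

We begin with a single protocol. It uses Shen's form [17] of Shamir's arithmetization [16], together with the method of Lund, Fortnow, Karloff and Nisan [10] for merging claims along a curve. No claim is ever discarded, so a lucky round does not free Merlin from an earlier lie.

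**Lemma 3.1.** *From a quantified Boolean formula $\psi$ in prenex 3-CNF one can efficiently compute an integer $R\le\mathrm{poly}(|\psi|)$ with the following property. For every $T\ge1$ and every finite field $F$ of characteristic 2 with $|F|\ge2T$, there is a $T$-round protocol. In round $t$, Merlin sends a message $a_t$ of fixed length and Arthur sends a challenge $c_t\in F$. Acceptance is decidable in time $\mathrm{poly}(|\psi|,T,\log|F|)$. The* view *$(a_1,c_1,\dots,c_{t-1},a_t)$ of round $t$ consists of at most $4R^2T^2$ field elements. Moreover:*

1. *If $\psi$ is true, Merlin has a strategy that is accepted for every sequence of challenges.*
2. *If $\psi$ is false, one can associate with each view a set of at most $2RT$* expected *challenges, so that every accepted transcript has at most $R$ rounds with an unexpected challenge.*

**Proof.** Let $\psi$ have $\nu\geq1$ variables and $\kappa$ clauses, and put $R=\max\{\nu(\nu+1),3\kappa\}$. Let $f_0:F^\nu\to F$ be the usual arithmetization of the 3-CNF, which has degree at most $3\kappa$.

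Given a polynomial, write $u_0,u_1$ for its restrictions to $x_i=0$ and $x_i=1$. *Linearizing* $x_i$ replaces the polynomial by $(1-x_i)u_0+x_iu_1$. Applying $\forall x_i$ replaces it by $u_0u_1$, and applying $\exists x_i$ replaces it by $1-(1-u_0)(1-u_1)$.

Starting from $f_0$, apply the quantifiers from the inside out, linearizing all variables before each quantifier. Pad with linearizations to exactly $R$ steps. This gives polynomials $f_0,\dots,f_R$ of total degree at most $R$, where $f_R$ is the constant truth value of $\psi$. They satisfy identities
$$f_j(x)=G_j\bigl(x,\ f_{j-1}(x^{j,0}),\ f_{j-1}(x^{j,1})\bigr).\tag{1}$$
Here $G_j$ is one of the three expressions above, and $x^{j,b}$ is $x$ with the variable treated in step $j$ set to $b$.

A *claim of level $j$* is an assertion "$f_j(x)=\alpha$". Initially the only claim is "$f_R(0)=1$". Fix distinct $\beta_1,\dots,\beta_{2T}\in F$. In each round, the following is done for all $j=1,\dots,R$ in parallel.

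- Let "$f_j(x_e)=\alpha_e$", for $e=1,\dots,p$, be the claims of level $j$ made so far. Let $\Gamma_j:F\to F^\nu$ be the curve of degree less than $2p$ with $\Gamma_j(\beta_{2e-1})=x_e^{j,0}$ and $\Gamma_j(\beta_{2e})=x_e^{j,1}$. If $p=0$, take $\Gamma_j=0$.
- Merlin sends a univariate polynomial $H_j$ of degree at most $2RT$. Arthur checks that $\alpha_e=G_j(x_e,H_j(\beta_{2e-1}),H_j(\beta_{2e}))$ for every $e$.
- Arthur sends a challenge $c$, the same for all $j$. The claim "$f_{j-1}(\Gamma_j(c))=H_j(c)$" is added.

Arthur accepts if all checks pass and all claims of level 0 are true, which he can test directly. A round adds at most one claim of each level and none of level $R$, so $p\le T$ throughout. A view has at most $T\bigl(R(2RT+1)+1\bigr)\le4R^2T^2$ field elements.

If $\psi$ is true, Merlin sends $H_j=f_{j-1}\circ\Gamma_j$. All claims are then true, and all checks pass by (1).

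Suppose $\psi$ is false, so that the initial claim is false. Given a view, let $j$ be the lowest level that has a false claim at the start of the round. If $j\ge1$ and $H_j\ne f_{j-1}\circ\Gamma_j$, declare the roots of $H_j-f_{j-1}\circ\Gamma_j$ expected. There are at most $2RT$ of them. Otherwise declare nothing expected.

In an accepted transcript we always have $j\ge1$. We also have $H_j\ne f_{j-1}\circ\Gamma_j$, since otherwise the checks and (1) would make every claim of level $j$ true. An unexpected challenge therefore creates a false claim of level $j-1$. The lowest false level starts at $R$ and never rises, so this happens at most $R$ times. ∎

We now run this protocol at five scales on the same sequence of symbols. Fix $T$ and $d$ with $2^d\ge2T$. The *schedule* is the complete ordered $T$-ary tree of depth 5. A leaf *precedes* a node $w$ if it lies to the left of all leaves below $w$. We regard a leaf as lying below itself.

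Suppose each leaf $e$ carries a symbol $y_e\in\{0,1\}^d$. For a node $w$ of depth $j\ge1$, let $y_w$ be the concatenation of the symbols below $w$, regarded as an element of
$$F_j=GF\bigl(2^{dT^{5-j}}\bigr).$$
Each node of depth $j-1$ hosts a run of the protocol for $\psi$ over $F_j$. The challenge in round $t$ of this run is $y_w$, where $w$ is the node's $t$-th child. We write $\mathrm{view}(w)$ for the view of that round. Its length depends only on $w$, and is at most
$$\lambda_j=4R^2T^2\cdot dT^{5-j}\tag{2}$$
bits.

A *record* consists of all the symbols and all of Merlin's messages. It is *accepted* if every run is accepted. For a leaf $e$, write $e_1,\dots,e_5=e$ for the nodes of depths $1,\dots,5$ on the path to $e$.

**Lemma 3.2.**

1. *If $\psi$ is true, every assignment of symbols extends to an accepted record, in such a way that $\mathrm{view}(w)$ depends only on the symbols of the leaves preceding $w$.*
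2. *If $\psi$ is false, there is a rule for guessing $y_e$ from $e$ and $\mathrm{view}(e_1),\dots,\mathrm{view}(e_5)$ that is wrong on at most $11R^5T^2$ leaves of any accepted record.*

**Proof.** For the first part, use the strategy of Lemma 3.1 in every run.

For the second part, note that the five views contain $y_w$ for every left sibling $w$ of each $e_j$. They therefore determine the symbols of all leaves preceding $e$.

Call the expected challenges for $\mathrm{view}(w)$ the *candidates* of $w$. Each candidate assigns symbols to the leaves below $w$. It is *alive* at a leaf $e$ below $w$ if it is correct on all leaves below $w$ that precede $e$. The rule takes the least $j$ for which $e_j$ has a candidate alive at $e$, and follows the lexicographically first such candidate. If there is no such $j$, it guesses $0^d$.

Call $w$ *surprising* if $y_w$ is not a candidate of $w$. By Lemma 3.1, every node has at most $R$ surprising children. A node that is not surprising has a candidate that is alive at every leaf below it.

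Hence the rule can follow a candidate of $e_j$ only if $e_1,\dots,e_{j-1}$ are all surprising. At most $R^{j-1}T$ nodes of depth $j$ qualify. A candidate that causes a wrong guess is dead at all later leaves, so each of these nodes causes at most $2RT$ wrong guesses. The default guess is used only if $e_1,\dots,e_5$ are all surprising, which holds for at most $R^5$ leaves. The number of wrong guesses is thus at most
$$\sum_{j=1}^5R^{j-1}T\cdot2RT+R^5\le11R^5T^2.\qquad∎$$

## 4. PSPACE-hardness

**Theorem 4.1.** *For every constant $\delta>0$, Littlestone dimension with gap $2+N^{-\delta}$ is PSPACE-hard under deterministic polynomial-time many-one reductions, even for circuits with $m\le6\log N$.*

**Proof.** Let $\psi$ and $R$ be as in Lemma 3.1. For a power of two $s$, put
$$T=s^2,\qquad B=s^{10},\qquad d=\log(2B),\qquad k=T^5B=s^{20}.$$
We take the least power of two for which
$$s\ge4\,(20R^2d+11R^5).\tag{3}$$
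Since $d=10\log s+1$, this $s$ is polynomial in $R$.

Let $E:\{0,1\}^d\to\{0,1\}^B$ be the first-order Reed–Muller code, whose codewords are the truth tables of the affine functions on $\log B$ bits. We use the standard fact that every $u\in\{0,1\}^B$ is within distance
$$(B-\sqrt B)/2\tag{4}$$
of a codeword. Indeed, by Parseval's identity the $B$ sums $\sum_z(-1)^{u_z+\langle a,z\rangle}$ have squares adding up to $B^2$. One of them has absolute value at least $\sqrt B$, and the corresponding linear function or its complement satisfies (4).

Identify $k$ *coordinates* with the elements of $GF(k)$, and give $B$ of them to each leaf of the schedule. A vector $v\in\{0,1\}^k$ then has a block of $B$ bits at each leaf $e$. Let $y_e$ be the symbol whose codeword is closest to this block, with ties broken lexicographically.

We now describe the collection. The universe is $GF(k)^6$. An index consists of a vector $v\in\{0,1\}^k$ and Merlin's messages for all the runs, so it determines a record. For a node $w$ of depth $j\geq1$, let $P_w\in GF(k)[X]$ be the polynomial whose coefficients are the bits of $\mathrm{view}(w)$. Its degree is less than $\lambda_j$. For a coordinate $z$ belonging to the leaf $e$, put
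$$\sigma(z)=\bigl(P_{e_1}(z),\dots,P_{e_5}(z)\bigr).$$
The set with this index is
$$S=\begin{cases}\{(z,\sigma(z)):v_z=1\}&\text{if the record is accepted,}\\ \emptyset&\text{otherwise.}\end{cases}\tag{5}$$
Encoding the past with one code symbol per scale is an idea from the tree codes of Evans, Klugerman and Schulman (see [7]).

All the fields can be constructed in deterministic polynomial time [18], and closest codewords can be found by exhaustive search. A circuit $C$ for (5) can therefore be built in polynomial time. It has $m=6\log k$ and $N\ge k$.

**Claim 4.2.** *If $\psi$ is true, then $L(C)\ge k$.*

Order the coordinates leaf by leaf, from left to right. Extend each $v$ to an accepted record as in Lemma 3.2(1). Then $\sigma(z)$ depends only on the bits of $v$ before $z$. We may thus define a tree that asks for the element $(z,\sigma(z))$ after receiving those bits as labels. By (5), the path $v$ is realized by the set indexed by $v$ and its extension. The tree is therefore shattered.

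**Claim 4.3.** *If $\psi$ is false, then $L(C)\le k/2-k^{3/4}/4$.*

We describe a learner with this mistake bound. Say that it *knows* a node $w$ of depth $j$ once it has seen positive examples at $\lambda_j$ distinct coordinates below $w$. It can then interpolate $P_w$ and recover $\mathrm{view}(w)$.

On an element it has seen before, the learner repeats the correct label. On a new element $(z,\sigma)$, with $z$ belonging to the leaf $e$, it proceeds as follows.

- (a) If one of $e_1,\dots,e_5$ is not known, predict 0.
- (b) Otherwise compute $\sigma(z)$. If $\sigma\ne\sigma(z)$, predict 0.
- (c) Otherwise compute the guess $\hat y_e$ of Lemma 3.2(2), and predict the bit of $E(\hat y_e)$ at $z$.

If the target is empty, no node ever becomes known and there are no mistakes. Otherwise fix an index for the target. Its record is accepted, and the views recovered by the learner are views of this record.

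The target contains at most one element for each coordinate. A mistake in case (a) therefore supplies a positive example at a new coordinate below an unknown node, and we charge the mistake to that node. A node of depth $j$ is charged at most $\lambda_j$ times. By (2), the number of these mistakes is at most
$$\sum_{j=1}^5T^j\lambda_j=20R^2dT^7=20R^2d\,s^{14}.$$

Case (b) causes no mistakes.

In case (c), the number of mistakes at a leaf $e$ is at most the distance from its block to $E(\hat y_e)$. This distance is bounded by (4) when $\hat y_e=y_e$, and by $B$ on the at most $11R^5T^2$ other leaves. Case (c) therefore contributes at most
$$T^5\,\frac{B-\sqrt B}{2}+11R^5T^2B=\frac k2-\frac{s^{15}}2+11R^5s^{14}.$$
By (3), the total over all cases is at most $k/2-s^{15}/4$. Since $s^{15}=k^{3/4}$, the claim follows.

Finally,
$$\frac k2-\frac{k^{3/4}}4=\frac k2\Bigl(1-\frac{k^{-1/4}}2\Bigr)<\frac{k}{2+k^{-1/4}}.$$
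Add unused index bits, if necessary, until $N^{\delta}\ge k^{1/4}$. The circuit still has polynomial size, and it is a NO instance for the gap $2+N^{-\delta}$ whenever $\psi$ is false. ∎

We remark that arithmetization is to be expected in such a proof. By Lemma 5.2 below, the interleaved protocol from the introduction is an interactive proof for gap 2. Thus Theorem 4.1 implies IP = PSPACE.

## 5. Approximation with few alternations

**Theorem 5.1.** *Given a circuit $C$ and $0<\epsilon\le1$, an integer $D$ with*
$$L(C)\le D\le(2+\epsilon)L(C)$$
*can be computed with $O(m/\epsilon^2)$ alternations, in time polynomial in the size of $C$ and $1/\epsilon$. In particular, Littlestone dimension with gap $2+\epsilon$ can be decided within these bounds.*

The proof uses two known results. The first is the form of the Sauer–Shelah lemma for trees.

**Lemma 5.2 ([2, 4]).** *In any tree of depth $K$, at most $\sum_{i\le L(\mathcal C)}\binom Ki$ paths are realized by $\mathcal C$.*

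To see this, run an optimal learner along a realized path. The path is determined by the set of times at which the learner errs.

The second is Stockmeyer's approximate counting theorem, in its relativized form.

**Lemma 5.3 ([19]).** *There is a single deterministic polynomial-time algorithm that does the following for every oracle $O$, using the standard $\Sigma_2^{p,O}$-complete oracle. Given a circuit with $O$-gates that accepts $Z$ inputs, and given $1/\eta$ in unary, it outputs a number between $Z$ and $(1+\eta)Z$.*

The iteration below replaces Merlin's strategy by his behaviour conditioned on winning. This is the recursive biased-continuation attack of Berman, Haitner and Tentes [3], and also the expectation-maximization update used in planning [20]. Telescoping analyses of such iterations appear in [3] and go back to Arimoto [1]. Here we use *Arthur's* side of the conditioned plays, which turns out to give a good predictor.

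**Proof of Theorem 5.1.** Write $L=L(C)$ and $r=\lceil36(m+1)/\epsilon^2\rceil$. Let $\eta=2^{-a}$ be the largest power of two not exceeding $1/(6r)$.

Fix $K$ with $1\le K\le3n+1$. A *transcript* is a string $\tau=x_1b_1\cdots x_Kb_K$ of $\ell=K(m+1)$ bits. The bits of the elements $x_t$ belong to Merlin, and the labels $b_t$ belong to Arthur. The transcript is *consistent* if some $i$ has $C(i,x_t)=b_t$ for all $t$.

A *rule* $p$ assigns a distribution $p(\cdot\mid h)$ on $\{0,1\}$ to every string $h$ of length less than $\ell$. For a prefix $h$ of a transcript, let $p^M(h)$ be the product of the conditional probabilities of Merlin's bits in $h$. Define $p^A(h)$ in the same way for Arthur's bits.

We construct rules $p_0,\dots,p_r$ whose probabilities are all positive multiples of $\eta$. The rule $p_0$ is uniform. Given $p_j$, put
$$W_j(h)=\sum_{\substack{\tau\text{ consistent}\\ \tau\text{ extends }h}}p_j^M(\tau).$$

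If $W_j(h)=0$, let $p_{j+1}(\cdot\mid h)$ be uniform. Otherwise, estimate $W_j(h0)$ and $W_j(h1)$ within a factor $1+\eta$ by Lemma 5.3, as detailed in Claim 5.6. Normalize the two estimates to have sum 1. Round the smaller one (the first, in a tie) up to the next strictly larger multiple of $\eta$, and give the remaining probability to the other bit. This defines $p_{j+1}(\cdot\mid h)$.

Estimation decreases either probability by a factor no worse than $1-\eta$. Rounding decreases only the larger probability, by a factor no worse than $1-2\eta$. Since $1-3\eta\ge1-1/(2r)\ge2^{-1/r}$, we have
$$p_{j+1}(b\mid h)\ge2^{-1/r}\,\frac{W_j(hb)}{W_j(h)}\qquad\text{whenever }W_j(h)>0.\tag{6}$$

> **The predictor for length $K$**
>
> - Put $q(h)=\frac1r\sum_{j=1}^rp_j^A(h)$.
> - Given a list $h$ of fewer than $K$ labeled elements and a further element $x$, predict the label $b$ that maximizes $q(hxb)$. In a tie, predict 0.

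A transcript *defeats* the predictor if each of its $K$ labels differs from the corresponding prediction.

**Claim 5.4.** *If $K\le L$, some consistent transcript defeats the predictor.*

*Proof.* Walk down a shattered tree of depth $K$, contradicting every prediction.

**Claim 5.5.** *If $K>(2+\epsilon)L$, no consistent transcript defeats the predictor.*

*Proof.* We have $q(\varnothing)=1$ and $q(hx0)+q(hx1)=q(h)$. Each wrong prediction therefore at least halves $q$, and a defeating transcript has $q(\tau)\le2^{-K}$. We show that every consistent transcript $\tau$ has $q(\tau)>2^{-K}$.

Let $\Phi=\sum_{i\le L}\binom Ki$. Build a random tree of depth $K$ from the root down, drawing the element at each node according to $p_j$ given the history leading to that node. The expected number of realized paths is $W_j(\varnothing)$. By Lemma 5.2, $W_j(\varnothing)\le\Phi$.

Since $\tau$ is consistent, $W_j$ is positive on all its prefixes, and $W_j(\tau)=p_j^M(\tau)$. Multiplying (6) over the $\ell$ bits of $\tau$ gives
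$$p_{j+1}^M(\tau)\,p_{j+1}^A(\tau)\ge2^{-\ell/r}\,\frac{p_j^M(\tau)}{\Phi}.$$
Now multiply these inequalities over $j=0,\dots,r-1$. Merlin's factors telescope, and $p_0^M(\tau)/p_r^M(\tau)\ge2^{-\ell}$. Hence
$$\prod_{j=1}^rp_j^A(\tau)\ge\frac{2^{-2\ell}}{\Phi^r}.$$
By the inequality of arithmetic and geometric means and the choice of $r$,
$$q(\tau)\ge\frac{2^{-2\ell/r}}{\Phi}\ge\frac{2^{-\epsilon^2K/18}}{\Phi}.$$
Finally, $L<K/(2+\epsilon)\le(1/2-\epsilon/6)K$, so Hoeffding's inequality gives $\Phi\le2^Ke^{-\epsilon^2K/18}$. Since $e>2$, it follows that $q(\tau)>2^{-K}$. This proves the claim.

Let $K^*$ be the least $K$ for which no consistent transcript defeats the predictor, and put $D=K^*-1$. The two claims give
$$L<K^*\le\lfloor(2+\epsilon)L\rfloor+1\le3n+1.$$
Thus $L\le D\le(2+\epsilon)L$.

**Claim 5.6.** *The predictors and the integer $D$ can be computed in polynomial time with $O(r)$ alternations.*

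*Proof.* For fixed $C$, $K$ and $r$, let $O_j$ be an oracle that reports whether a transcript is consistent and supplies the bits of each $p_j(b\mid h)$. Its queries have polynomial length, independent of $j$.

The integer $2^{aKm}W_j(h)$ counts the pairs $(\tau,u)$ in which $\tau$ is a consistent extension of $h$ and $u$ is an integer with $0\le u<2^{aKm}p_j^M(\tau)$. A polynomial-size circuit with $O_j$-gates recognizes these pairs. The estimates that define $p_{j+1}$ are obtained by applying Lemma 5.3 to this circuit and dividing by $2^{aKm}$. Hence $O_{j+1}$ is computed by a deterministic machine with a $\Sigma_2^{p,O_j}$ oracle. Both the machine and its polynomial time bound are independent of $j$.

An alternating machine verifies a proposed answer of $O_{j+1}$, whether 0 or 1, as follows.

1. Existentially guess the answers to the $\Sigma_2^{p,O_j}$ queries, and check that they lead to the proposed answer.
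2. Universally select one guessed answer. Verify it with quantifiers $\exists\forall$ or $\forall\exists$, which leaves a polynomial-time predicate with oracle $O_j$.
3. Existentially guess the answers to that predicate's queries, and check the predicate.
4. Universally select one of these answers and verify it recursively.

An answer of $O_0$ is verified with a single quantifier. Each level uses at most six blocks of quantifiers and makes at most one recursive call on any branch. The running times of the levels therefore add, and every $O_j$ with $j\le r$ is computed in polynomial time with $O(r)$ alternations.

The predictor runs in polynomial time given $O_1,\dots,O_r$. The existence of a consistent defeating transcript is an NP question relative to these oracles, and $D$ is determined by $3n+1$ such questions. The same method of guessing and verifying answers handles this with a constant number of further alternations. This proves the claim.

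To decide the gap problem, accept if and only if $D\ge k$. ∎

## 6. Online learning

An estimate of the optimal mistake bound does not obviously yield a good learner, a point raised in [12]. In our setting, both sides of the threshold carry over to learning.

**Theorem 6.1.**

1. *For $0<\epsilon\le1$, there is a learner that, given $C$, makes at most $(2+\epsilon)L(C)$ mistakes on any target in the collection. Each prediction is computable with $O(m/\epsilon^2)$ alternations, in time polynomial in the size of $C$ and $1/\epsilon$.*
2. *Fix $\delta>0$. Let $\mathcal A$ be a learner that, given any circuit $C$ with $m\le6\log N$, makes at most $(2+N^{-\delta})L(C)$ mistakes on any target in the collection. Then $\mathrm{PSPACE}\subseteq\mathrm{NP}^{\mathcal A}$, where the oracle returns the prediction of $\mathcal A$ for a given circuit, history and element.*

**Proof.** For the first part, the learner stores the list $h$ of labeled examples on which it has erred. On an element $x$, it applies the predictor for length $K^*$ to $h$ and $x$. If the list reached length $K^*$, it would be a consistent transcript defeating that predictor. The learner therefore makes at most $D$ mistakes, and Claim 5.6 gives the complexity bound.

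For the second part, reduce $\psi$ to $(C,k)$ as in Theorem 4.1. Guess an index $i$ and $k$ elements, and accept if $\mathcal A$ errs on all of them when the target is $S_i$. If $\psi$ is true, a shattered tree of depth $k$ supplies such a guess. If $\psi$ is false, $\mathcal A$ makes at most $(2+N^{-\delta})L(C)<k$ mistakes, so every guess is rejected. ∎
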